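# Which Languages Can Last? VC and Littlestone Dimension as Evolutionary Criteria for Populations of Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niyogi and Berwick (1997) proposed that a grammatical theory be judged by its evolutionary consequences as well as by its learnability. We determine which theories allow their languages to persist under the best possible learning algorithm. In our setting the population is infinite, a grammar chooses one of two forms for each meaning, and learners are not told how often each meaning is used. In an isolated community with constant usage, every language can be kept within any prescribed error, for all generations, exactly when the theory has finite VC dimension. The learner we construct needs neither growing samples nor fresh ancestral data. Its maturation time varies among children according to a fixed law of finite mean. Suppose instead that usage may drift within a constant factor, and that a small positive fraction of the input may come from arbitrary, changing outside sources. Then the exact condition is finite Littlestone dimension, and a fixed maturation time suffices. Resistance to contact alone lies strictly between the two conditions. As an application, the second criterion separates ranked from weighted constraint grammars when violation counts are unbounded.

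## 1 Introduction: Learnability & the Problem of Language Stasis

Learnability concerns a single act of transmission: a child hears finitely many sentences and must come close to the grammar behind them. A living language goes through this act indefinitely often. Each generation learns from the approximations of the last, and nobody can consult the original.

Niyogi and Berwick (1997) made this process into a dynamical system on populations. They explained change by the propagation of small learning errors, and suggested that an otherwise adequate theory might fail an *evolutionary criterion*. Their examples test particular theories together with particular algorithms, so a failure may be the fault of either. To obtain a criterion on the theory itself, one must quantify over all algorithms.

We do so for the most basic diachronic property, the ability of a language to stay as it is. Learnability does not obviously provide it, since an error of $\varepsilon$ per generation promises nothing after $1/\varepsilon$ generations. For infinite populations and grammars that choose between two forms, we establish the following results.

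1. **In isolation, every learnable theory can last forever.** If the theory has finite VC dimension and usage is constant, one learning algorithm holds the speech of every initial population, homogeneous or mixed, within $\varepsilon$ of its starting point for all time. Maturation time is random with finite mean, and its law depends only on $\varepsilon$ and the dimension. Finite VC dimension is also necessary.

   The contrast is with chains of single learners. Bayesian chains forget their origin (Griffiths and Kalish, 2007), and Chazelle and Wang (2016) sustain them by letting the sample size grow without bound. The related problem of model collapse (Shumailov et al., 2024) has been treated for VC classes when true labels keep arriving (Amin et al., 2026; see also Dmitriev et al., 2025). We use neither resource. Populations were known to stabilize languages in models with finitely many specified grammars (Nowak, Komarova and Niyogi, 2001; Niyogi and Berwick, 2009). Our result covers every learnable theory in the present setting, uniformly over unknown usage.

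2. **Under drift and contact, the criterion is the Littlestone dimension.** Let usage vary within a constant factor, and let a small fraction of the input be arbitrary. Every language can then be preserved to any accuracy exactly when the Littlestone dimension is finite. The same condition governs mistake-bounded learning (Littlestone, 1988) and private learning (Alon et al., 2019; Bun, Livni and Moran, 2020).

3. **Contact alone gives a criterion strictly between these two.** In particular, there is a theory of VC dimension at most five for which any positive rate of suitably chosen contact defeats every learner, even under constant usage. In Kauhanen's (2021) two-grammar model, by comparison, the loss of a feature requires contact above a threshold.

4. **The criteria separate familiar theories.** With unbounded violation counts, ranked constraints pass the second test and weighted constraints fail it, although both are learnable.

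## 2 The Population Model

### 2.1 Grammars, Usage, Learners

The model has three ingredients.

1. Let $X$ be a countable set of *meanings*. A *grammar* is a function $g:X\to\{-1,+1\}$ that chooses one of two forms for each meaning. Its sentences are the pairs $(x,g(x))$. A *theory* $\mathcal G$ is a nonempty set of grammars.

2. A *usage* is a probability distribution $D$ on $X$. A *population* is a probability distribution on grammars. Its *profile* is $\eta(x)=\mathbb E\,g(x)\in[-1,1]$. A child hears independent sentences from independently chosen adults, that is, pairs $(x,y)$ with $x\sim D$ and $\mathbb E[y\mid x]=\eta(x)$.

3. A *learner* draws a maturation time $N$ independently of all data, hears $N$ sentences, and adopts a grammar by a possibly randomized rule. We require $\mathbb EN<\infty$ and write $\bar n=\max(1,\mathbb EN)$. The learner is *proper* if it always adopts a member of $\mathcal G$. It has *fixed maturation time* if $N$ is constant.

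*Remark.* This is the model of Niyogi and Berwick with sentences taken to be meaning–form pairs. We add the requirement that one learner serve for all usages, and we allow children to differ in maturation time. The learner is the same in every generation and does not know the generation number.

### 2.2 Histories

Let $F_D(\eta)$ be the profile of the children who learn from profile $\eta$ under usage $D$. Put
$$\operatorname{dist}(\eta,\eta')=\tfrac12\|\eta-\eta'\|_{L^1(D)}.$$
For a grammar $g$, the number $\operatorname{dist}(\eta,g)$ is the average distance of a speaker from $g$. Coupling two children's sentences one by one gives
$$\|F_D(\eta)-F_D(\eta')\|_\infty\le \bar n\,\|\eta-\eta'\|_{L^1(D)}.\tag{1}$$

For $\Lambda\ge1$ and $0\le\delta<1$, a *$(\Lambda,\delta)$-history around $D$* is a sequence
$$\eta_{t+1}=F_{D_t}\big((1-\delta)\eta_t+\delta\xi_t\big),\qquad D/\Lambda\le D_t\le\Lambda D,$$
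where the $\xi_t:X\to[-1,1]$ are arbitrary. Thus $\Lambda$ bounds the drift in usage and $\delta$ is the rate of contact. An isolated community with constant usage has $(\Lambda,\delta)=(1,0)$.

A learner *$\varepsilon$-preserves $\mathcal G$ under $(\Lambda,\delta)$* if, for every $D$ and every $g\in\mathcal G$, every such history with $\eta_0=g$ satisfies $\operatorname{dist}(\eta_t,g)\le\varepsilon$ for all $t$.

### 2.3 Two Dimensions

The *VC dimension* of $\mathcal G$ is the largest size of a set of meanings that $\mathcal G$ shatters, meaning that it realizes every pattern of forms there. Its finiteness is equivalent to distribution-free learnability (Blumer et al., 1989).

The *Littlestone dimension* $\operatorname{Ldim}\mathcal G$ is the largest depth of a complete binary tree, with meanings at the internal nodes and the two forms on their outgoing edges, such that every branch is consistent with some member of $\mathcal G$. It lies between the VC dimension and $\log_2|\mathcal G|$. We set $\operatorname{Ldim}\emptyset=-1$.

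We use two standard facts.

**(F1)** (Vapnik and Chervonenkis, 1971.) Given $d$ and $\rho>0$, for all sufficiently large sample sizes the following holds for every distribution and every class of events of VC dimension at most $d$. With probability at least $1-\rho$, all empirical frequencies are within $\rho$ of the probabilities. Taking a bounded number of unions of classes, or pairwise symmetric differences, keeps the dimension bounded in terms of $d$.

**(F2)** (Shelah; see Hodges, 1997, and Alon et al., 2019.) $\operatorname{Ldim}\mathcal G=\infty$ if and only if $\mathcal G$ has arbitrarily long *threshold patterns*: meanings $x_1,\dots,x_s$ and grammars $g_0,\dots,g_s$ with $g_i(x_j)=+1$ exactly when $j>i$.

## 3 Isolated Communities

**Theorem 1** *(a) Suppose $\mathcal G$ has VC dimension $d<\infty$, and let $0<\varepsilon<1$. There is a proper learner such that, for every usage $D$ and every initial population of speakers of grammars in $\mathcal G$, the trajectory $\eta_{t+1}=F_D(\eta_t)$ satisfies*
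$$\operatorname{dist}(\eta_t,\eta_0)\le\varepsilon\quad\text{for all }t.$$
*Its maturation time is random, with a law of finite mean that depends only on $d$ and $\varepsilon$.*

*(b) If the VC dimension is infinite, no learner $\varepsilon$-preserves $\mathcal G$ under $(1,0)$ for any $\varepsilon<1/4$.*

Part (b) is the usual argument. Take $D$ uniform on a shattered set of size at least $2\bar n$, and choose the pattern of forms at random. A test meaning is unheard with probability at least $1/2$, so the expected error of the first generation is at least $1/4$.

For (a), the idea is that a learnable theory varies appreciably in only boundedly many directions, which depend on $D$. We arrange for the children's errors in those directions to cancel across the population. The cancellation is suspended only when a nonnegative potential decreases enough to pay for it. We first describe the update as if $D$ and $\eta$ were known, and then realize it exactly from samples.

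### 3.1 An Ideal Update Rule

Norms and inner products are those of $L^2(D)$.

For each tuple $Z$ of $m$ meanings, fix a list $h^Z_1,\dots,h^Z_{2^m}$ of members of $\mathcal G$, with repetitions allowed, that exhibits every pattern realized by $\mathcal G$ on $Z$. Let $g^Z$ be a listed grammar that agrees with $g$ on $Z$. By (F1) there is a size $m(\rho)$, depending only on $d$ and $\rho$, for which
$$\mathbb E_{Z\sim D^{m(\rho)}}\|g-g^Z\|^2\le\rho^2\qquad(g\in\mathcal G).$$
Choose, in order,
$$m=m(\varepsilon/4),\quad M=2^m,\quad\lambda=\frac{\varepsilon^2}{32M},\quad\alpha=\frac{\varepsilon\lambda}{136},\quad\tau=\frac{\alpha\lambda}{8},$$
$$m'=m(\alpha),\quad k=\lceil\alpha^{-2}\rceil,\quad\beta=km'/\alpha^2 .$$
Below, $Z\sim D^m$ gives a coarse list and $Z'\sim D^{m'}$ a fine list.

Let $\bar h_Z$ be the average of the coarse list and let $\bar h=\mathbb E_Z\bar h_Z$. Define
$$Kv=\mathbb E_Z\frac1M\sum_{i=1}^M\langle h_i^Z-\bar h_Z,v\rangle\,(h_i^Z-\bar h_Z).$$
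This operator is positive semidefinite, has trace at most $1$, and does not depend on the population. Let $\Pi$ be the projection onto its eigenspaces with eigenvalue at least $2\lambda$.

Fix a smooth, compactly supported $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\lambda]$ and $1$ on $[2\lambda,1]$. Put $\psi(s)=\varphi(s)/s$, with $\psi(0)=0$, and
$$q(v)=\langle v,\varphi(K)v\rangle .$$
Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\tau^2]$ and $0$ on $[4\tau^2,\infty)$.

For each $k$-tuple $J$ of positions in the fine list, let
$$u_J=\alpha\bar h+\frac{1-\alpha}{k}\sum_{l=1}^k h^{Z'}_{J_l}.$$
Given the adult profile $\eta$, define
$$w_J=\frac{e^{-\beta q(\eta-u_J)}}{\sum_{J'}e^{-\beta q(\eta-u_{J'})}},\qquad \bar u=\mathbb E_{Z'}\sum_Jw_Ju_J,\qquad z=\eta-\bar u,\qquad\gamma=\chi(q(z)).$$

**The ideal learner**

- [Lists] Step 1. Draw $Z$ and $Z'$.
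- [Choice] Step 2. Choose either a coarse position $i$ or a fine tuple $J$, with probabilities
$$P(i)=\frac{\alpha+\gamma\langle h_i^Z-\bar h_Z,\psi(K)z\rangle}{M},\qquad P(J)=(1-\alpha)w_J.\tag{2}$$
- [Adoption] Step 3. In the first case adopt $h_i^Z$. In the second adopt the grammar at a uniformly chosen entry of $J$.

The numbers in (2) sum to $1$. If $\gamma>0$, the inner product is at most $2\sqrt{q(z)}/\lambda\le4\tau/\lambda=\alpha/2$ in absolute value. Also $0\le q(\eta-u_J)\le4$. Hence all the probabilities are at least some $c=c(d,\varepsilon)>0$. Since $K\psi(K)=\varphi(K)$, the children's profile is
$$\eta^+=\bar u+\gamma\,\varphi(K)z.\tag{3}$$

### 3.2 The Trajectory

**Lemma 1** *Under the update (3), $\|\eta_t-\eta_0\|\le2\varepsilon$ for all $t$, whenever $\eta_0$ is the profile of a population on $\mathcal G$.*

*Proof.* Let $v$ be a unit vector with $\Pi v=0$, so that $\langle v,Kv\rangle\le2\lambda$. For $g\in\mathcal G$,
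$$|\langle g-\bar h,v\rangle|\le\mathbb E_Z\|g-g^Z\|+\big(\mathbb E_Z\langle g^Z-\bar h_Z,v\rangle^2\big)^{1/2}\le\frac\varepsilon4+\sqrt{2\lambda M}=\frac\varepsilon2 .$$
Each $\eta_t$ is an average of members of $\mathcal G$. Therefore $\|(I-\Pi)(\eta_t-\eta_0)\|\le\varepsilon$.

To control $\Pi\eta_t$, we use a free energy of the kind familiar from the EM algorithm (Neal and Hinton, 1998):
$$V(\eta)=-\frac1\beta\,\mathbb E_{Z'}\ln\Big(2^{-km'}\sum_Je^{-\beta q(\eta-u_J)}\Big)\ \ge0.$$
By the Gibbs variational formula, $V(\eta)$ is the minimum, over probability weights $w$ depending on $Z'$, of
$$\mathbb E_{Z'}\Big[\sum_Jw_J\,q(\eta-u_J)+\frac1\beta\operatorname{KL}(w\,\|\,\text{uniform})\Big].\tag{4}$$
The weights of Section 3.1 attain the minimum. With those weights held fixed, (4) equals $q(\eta-\bar u)$ plus a term independent of $\eta$, because $q$ is a quadratic form. Using the same weights for $\eta^+$ gives
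$$V(\eta)-V(\eta^+)\ge q(z)-q(\gamma\varphi(K)z)\ge(1-\gamma^2)q(z)\ge(1-\gamma)q(z).$$

By (3), $\Pi(\eta^+-\eta)=-(1-\gamma)\Pi z$. If $\gamma<1$, then $q(z)>\tau^2$, and so $\|\Pi z\|\le\sqrt{q(z)}\le q(z)/\tau$. In all cases, then,
$$\|\Pi(\eta^+-\eta)\|\le\frac{V(\eta)-V(\eta^+)}{\tau}.$$
Summing over generations yields $\|\Pi(\eta_t-\eta_0)\|\le V(\eta_0)/\tau$.

It remains to bound $V(\eta_0)$. Draw $k$ speakers independently from the initial population. Their average is within $k^{-1/2}\le\alpha$ of $\eta_0$ in root mean square. Replacing each speaker $g$ by $g^{Z'}$ costs at most $\alpha$, and mixing in $\bar h$ costs at most $2\alpha$. Hence
$$V(\eta_0)\le\mathbb E_{Z'}\min_J\|\eta_0-u_J\|^2+\frac{km'\ln2}{\beta}\le17\alpha^2 .$$
Thus $\|\Pi(\eta_t-\eta_0)\|\le17\alpha^2/\tau=\varepsilon$. ∎

### 3.3 Exact Realization from Finite Data

An approximation to (2) would not suffice, because its bias could accumulate over generations. We need to sample from (2) exactly.

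Let $\Omega$ be countable. Call a map $\Theta$ from distributions on $\Omega$ to a Banach space *$L$-smooth* if two conditions hold. It is $C^4$ on the convex hull of any finitely many distributions. Moreover, $\Theta$ and its mixed derivatives up to order four, in directions that are differences of two distributions, have norm at most $L$.

The next lemma is a Bernoulli factory for such maps. For smooth functions of one coin, see Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011). Our proof combines Richardson extrapolation with randomized telescoping, as in Rhee and Glynn (2015) and Koskela et al. (2025).

**Lemma 2** *Let $\Theta(\pi)$ be a probability vector on a finite set, each of whose coordinates is $L$-smooth and at least $c>0$. There is a procedure that takes independent observations from an unknown $\pi$ and returns an outcome with law exactly $\Theta(\pi)$. The number of observations is drawn in advance from a law of finite mean that depends only on $L$ and $c$.*

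*Proof.* All estimates are coordinatewise, with absolute implied constants. Let $B_n$ be the expectation of $\Theta$ at the empirical distribution of $n$ observations. The map $\Theta$ is Lipschitz in total variation and $\Omega$ is countable, so $B_n\to\Theta(\pi)$.

Arrange $4n$ observations, with empirical distribution $\hat\pi$, into $n$ groups of four. For $a\in\{1,2,4\}$, retain a uniformly chosen $a$-subset of each group, independently. Let $A_a$ be the average, over these choices, of $\Theta$ at the retained empirical distribution. Then $\mathbb EA_a=B_{an}$.

Now fix the observations. The retained distribution is $\hat\pi+n^{-1}\sum_i\sigma_i$, where the $\sigma_i$ are independent, have mean zero, and are differences of distributions. Each partial sum $\pi_i=\hat\pi+n^{-1}\sum_{l\le i}\sigma_l$ is a distribution. Taylor's formula gives
$$\mathbb E\,\Theta(\pi_i)-\mathbb E\,\Theta(\pi_{i-1})=\frac1{2n^2}\mathbb E\,\partial^2_{\sigma_i}\Theta(\pi_{i-1})+O(L/n^3).$$
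Condition on $\sigma_i$ and apply the same telescoping, to first order, to the function $\partial^2_{\sigma_i}\Theta$. This replaces $\pi_{i-1}$ by $\hat\pi$ inside the expectation at a cost of $O(L/n)$. Consequently
$$A_a=A_4+\frac1{2n^2}\sum_i\mathbb E\,\partial_{\sigma_i}^2\Theta(\hat\pi)+O(L/n^2).$$
The covariance of $\sigma_i$ for $a=2$ is one third of its covariance for $a=1$. So, for every set of observations,
$$A_2-A_1=O(L/n),\qquad E_n:=2A_4-3A_2+A_1=O(L/n^2).$$
With $R_n=2B_{2n}-B_n$, we have $\mathbb EE_n=R_{2n}-R_n$ and $R_n\to\Theta(\pi)$.

Let $n_j=2^jn_0$, and draw $j\ge0$ with probability $p_j=3\cdot4^{-j-1}$. Compute $2A_2-A_1$ from $4n_0$ observations and $E_{n_j}$ from $4n_j$ further ones. The vector
$$2A_2-A_1+E_{n_j}/p_j$$
has coordinate sum $1$, and its coordinates are at least $c-O(L/n_0)$. For large $n_0$ it is therefore always a probability vector, and we sample from it. Its expectation is
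$$R_{n_0}+\sum_{j\ge0}(R_{n_{j+1}}-R_{n_j})=\Theta(\pi).$$
The mean number of observations is $10n_0$. ∎

*Proof of Theorem 1(a).* A block of $1+m+m'$ sentences supplies an observation $\omega=(x,y,Z,Z')$ in a countable set $\Omega$. The child uses one block for Step 1. For its lists we must extend (2) to a smooth function of an arbitrary distribution $\pi$ on $\Omega$.

Read the formulas of Section 3.1 in $L^2(\pi)$. Regard grammars as functions of the coordinate $x$, replace $\eta$ by the coordinate $y$, and take $\mathbb E_Z$ and $\mathbb E_{Z'}$ under the marginals of $\pi$. The estimates following (2) are unchanged, so we obtain a probability vector with coordinates at least $c$. At the true law of a block it equals (2), since $y-\eta(x)$ lies in the kernel of $K$ and $\varphi(0)=\psi(0)=0$.

To check smoothness, let $K$ act on bounded functions on $\Omega$. It has the form
$$(Kb)(\omega)=\iint\kappa(\omega,\omega',\omega'')\,b(\omega')\,d\pi(\omega')\,d\pi(\omega''),$$
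where $|\kappa|\le1$ because $\kappa$ is a covariance of two signs. So $K$ is quadratic in $\pi$ with bounded derivatives, and $\|Kb\|_\infty\le\|b\|_{L^2(\pi)}$.

The operators $e^{irK}$ are unitary on $L^2(\pi)$. The identity $e^{isK}=I+i\int_0^sKe^{irK}dr$ therefore bounds the norm of $e^{isK}$ on $\ell^\infty(\Omega)$ by $1+|s|$. Repeated use of Duhamel's formula,
$$\partial e^{isK}=i\int_0^se^{i(s-r)K}(\partial K)e^{irK}dr,$$
bounds its derivatives of order $j\le4$ by $O((1+|s|)^{2j+1})$.

The Fourier transforms of $\varphi$ and $\psi$ decay faster than any power. By Fourier inversion, $\varphi(K)$ and $\psi(K)$ are smooth maps into the operators on $\ell^\infty(\Omega)$, with bounds depending only on $\varphi$.

Everything else in (2) is built from these operators and bounded functions by sums, products, integration against $\pi$, composition with $\exp$ and $\chi$, and division by numbers at least $e^{-4\beta}$. Hence (2) is $L$-smooth with $L=L(d,\varepsilon)$, uniformly in the child's lists.

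Lemma 2 now carries out Step 2 exactly. The resulting proper learner has update rule (3), and Lemma 1 gives $\operatorname{dist}(\eta_t,\eta_0)\le\frac12\|\eta_t-\eta_0\|\le\varepsilon$. ∎

*Remark.* An individual child reproduces $\Pi\eta$ only approximately, and in a mixed community may be far from it. The conservation holds for the population.

## 4 Communities with Drift and Contact

Real communities are neither closed nor constant in their usage. Allowing both disturbances changes the criterion.

**Theorem 2** *(a) Suppose $\operatorname{Ldim}\mathcal G=d<\infty$. For every $\Lambda\ge1$ and $0<\varepsilon<1$, some proper learner with fixed maturation time $\varepsilon$-preserves $\mathcal G$ under $(\Lambda,\delta)$ for some $\delta>0$. The maturation time and $\delta$ depend only on $d$, $\Lambda$ and $\varepsilon$.*

*(b) Suppose $\operatorname{Ldim}\mathcal G=\infty$, $\Lambda>1$ and $\delta>0$. If any learner, proper or not, $\varepsilon$-preserves $\mathcal G$ under $(\Lambda,\delta)$, then*
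$$\varepsilon\ge\frac{\Lambda-1}{2\Lambda(\Lambda+1)}.$$

### 4.1 A Hierarchy of Default Grammars

For a set $\mathcal H$ of grammars, let $\partial_k\mathcal H$ consist of the grammars $f$ such that, on any set of at most $k$ meanings, at least two members of $\mathcal H$ agree with $f$. For example, if $\mathcal H$ consists of many versions of one rule, each with a different single exception, then the exceptionless rule lies in $\partial_k\mathcal H$.

This is a finite analogue of the Cantor–Bendixson derivative, related to the irreducible classes of Ghazi et al. (2021). The splitting argument below is that of Malliaris and Shelah (2014).

**Lemma 3** *Let $\mathcal H$ be nonempty, with $\operatorname{Ldim}\mathcal H\le d\le k$ and $k\ge1$. Then $\operatorname{Ldim}\partial_k\mathcal H<\operatorname{Ldim}\mathcal H$. If $2(2k)^d$ distinct members of $\mathcal H$ lie within distance $R$ of a grammar $h$, then a member of $\partial_k\mathcal H$ lies within $2R$ of $h$.*

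*Proof.* Suppose $\partial_k\mathcal H$ had a tree of depth $\operatorname{Ldim}\mathcal H$. Each branch would be consistent with two members of $\mathcal H$. Appending a meaning on which they differ would give a deeper tree for $\mathcal H$, which is impossible.

For the second claim, start from the given family. Whenever a meaning splits the current family into two parts, each of relative size at least $1/(2k)$, pass to a part of smaller Littlestone dimension. This happens at most $d$ times, so at least two members remain at the end. Let $f$ be their pointwise majority.

On any $k$ meanings fewer than half of the remaining members depart from $f$, so $f\in\partial_k\mathcal H$. Wherever $f$ differs from $h$, more than half of them do too. Hence $\operatorname{dist}(f,h)\le2R$. ∎

We may assume $d\ge1$. Write $A\lesssim B$ for $A\le CB$ with $C$ depending only on $\Lambda$. Let $Q$ be a constant, depending only on $\Lambda$, that is large compared with all such $C$ below.

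Start with $\theta_{d+1}=\varepsilon$ and $k_{d+2}=d$. For $j=d+1,d,\dots,1$ in turn, put $a_j=\theta_j/Q$, choose a sample size $k_j\ge k_{j+1}$ for which (F1) holds with dimension $d$ and accuracy $a_j$, and put
$$B_j=2(2k_j)^d,\qquad s_j=\frac{\theta_j}{QB_j},\qquad\theta_{j-1}=\frac{s_j}{Q^{\,d+B_j+1}}.$$
Finally let $\delta=a_0=\theta_0/Q$. Note that $\delta\le a_{j-1}\le s_j\le a_j$.

Set $\mathcal G_0=\mathcal G$ and $\mathcal G_j=\partial_{k_j}\mathcal G_{j-1}$. By Lemma 3, $\mathcal G_{d+1}$ is empty. Let $\mathcal H_j=\mathcal G_j\cup\dots\cup\mathcal G_{d+1}$. The *rank* of $f\in\mathcal H_0$ is the largest $j$ with $f\in\mathcal G_j$. We need two properties.

**(P1)** Under any usage, a grammar $f$ of rank $j$ is within $a_j$ of a member of $\mathcal G$. Indeed, for $j\ge1$ it agrees with some member of $\mathcal G$ on any $k_j$ meanings, and (F1) applies to the events $\{g\ne f\}$, $g\in\mathcal G$.

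**(P2)** If $B_{j+1}$ distinct members of $\mathcal H_j$ lie within $R$ of a grammar, then a member of $\mathcal H_{j+1}$ lies within $2R$ of it. This follows from Lemma 3.

### 4.2 The Learner and Its Trajectories

Let $\hat e(h)$ be the fraction of the child's sentences that $h$ gets wrong, and let $\hat e_j$ be its minimum over $\mathcal H_j$.

**The default learner**

- [Triggers] Step 1. Call $j\ge1$ *triggered* if $\mathcal H_j$ is nonempty and either $\hat e_j\le\theta_j$ or $\hat e_0\ge s_j$. The *level* of the sample is the largest triggered $j$, or $0$ if there is none.
- [Selection] Step 2. At level $j$, select an $f\in\mathcal H_j$ that minimizes $\hat e$.
- [Adoption] Step 3. Adopt a member of $\mathcal G$ that disagrees with $f$ least often on the sampled meanings.

Thus the child moves to a higher default when one fits the input well, or when the input is too heterogeneous for any grammar to fit.

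*Proof of Theorem 2(a).* Call a sample *good* if all error rates and pairwise disagreement rates of members of $\mathcal H_0$ are within $\delta$ of their probabilities. By (F1), a fixed maturation time makes samples good with probability at least $1-\delta$.

Fix a history from $g$. Measure distances under $D$, and let $r_t=\operatorname{dist}(\eta_t,g)$. On a good sample at time $t$, every $h\in\mathcal H_0$ satisfies
$$\Lambda^{-1}\operatorname{dist}(h,\eta_t)-2\delta\le\hat e(h)\le\Lambda\operatorname{dist}(h,\eta_t)+2\delta.\tag{5}$$
Let $\ell_t$ be the least level of a good sample at time $t$. From now on, "selected" means selected on a good sample.

If $f$ is selected, the adopted grammar is at distance $\lesssim\operatorname{dist}(f,g)+\delta$ from $f$, because $g$ competes in Step 3. Hence
$$r_{t+1}\lesssim\delta+\sup\{\operatorname{dist}(f,g):f\text{ selected at time }t\}.\tag{6}$$
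By (P1), the adopted grammar is also at distance $\lesssim a_{\operatorname{rank}f}$ from $f$. This gives the following observation.

$(*)$ *If a good sample at time $t+1$ has $\hat e_0<s$, where $s\ge\delta$, then some $f$ selected at time $t$, of rank $i\ge\ell_t$, has $\operatorname{dist}(f,\eta_{t+1})\lesssim s+a_i$.*

Indeed, by (5) some grammar $h$ has $\operatorname{dist}(h,\eta_{t+1})\lesssim s$. This distance is an average over speakers, so some speaker who had a good sample is at distance $\lesssim s$ from $h$. Take the $f$ that this speaker selected.

*Claim 1: $\ell_t$ never decreases.* Let $\ell=\ell_t\ge1$, and take a good sample at time $t+1$. If $\hat e_0\ge s_\ell$, then $\ell$ is triggered. Otherwise $(*)$ and (5) give $\hat e_i\lesssim a_i=\theta_i/Q$ for some $i\ge\ell$, so $i$ is triggered.

*Claim 2: if $\ell_t=\ell$ for $u\le t\le v$ and $\mathcal H_{\ell+1}\ne\emptyset$, then $\operatorname{dist}(\eta_t,\eta_{u+1})\le\theta_{\ell+1}$ for $u<t\le v$.*

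At each of these times some good sample has level $\ell$. On that sample $\hat e_0<s_{\ell+1}$, and $\hat e(h)>\theta_i$ for every $h$ of rank $i>\ell$.

For $u<t\le v$, let $f_t$ be the grammar, selected at time $t-1$, that $(*)$ provides. A rank $i>\ell$ would give $\hat e(f_t)\lesssim a_i$, which is impossible. So $f_t$ has rank $\ell$, was selected at level $\ell$, and satisfies $\operatorname{dist}(f_t,\eta_t)\lesssim s_{\ell+1}$. For $u<t<v$, the grammar $f_t$ competed when $f_{t+1}$ was selected, so (5) gives $\operatorname{dist}(f_t,f_{t+1})\lesssim s_{\ell+1}$.

Suppose the $f_t$ took $B_{\ell+1}$ distinct values. Each new value is one step from an earlier one. The first $B_{\ell+1}$ values would therefore lie at distance $\lesssim B_{\ell+1}s_{\ell+1}=\theta_{\ell+1}/Q$ from $f_{u+1}$. By (P2), so would a member of $\mathcal H_{\ell+1}$. Then every good sample at time $u+1$ would trigger $\ell+1$, a contradiction. Hence there are fewer than $B_{\ell+1}$ values, all at distance $\lesssim\theta_{\ell+1}/Q$ from $f_{u+1}$. The claim follows.

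Let $T_j$ be the first time at which some good sample has level at least $j$. Thus $T_0=0$ and $T_{d+1}=\infty$.

*Claim 3: for $0\le j\le d$, we have $r_t\le s_{j+1}/Q$ at all times $t\le T_{j+1}$.*

We use induction on $j$. For $t\le T_j$ we already know $r_t\le\theta_j$, so we may assume $T_j<T_{j+1}$.

There is an $h^*\in\mathcal H_j$ with $\operatorname{dist}(h^*,g)\lesssim\theta_j$. For $j=0$, take $h^*=g$. For $j\ge1$, consider a good sample of level $j$ at time $T_j$. It has $\hat e_0\le\Lambda s_j/Q+2\delta<s_j$. It must therefore have $\hat e_j\le\theta_j$, which provides $h^*$.

For $T_j\le t<T_{j+1}$, the grammar $h^*$ competes in every selection. By (5) and (6),
$$\operatorname{dist}(f,g)\lesssim r_t+\theta_j\ \text{ for selected }f,\qquad r_{t+1}\lesssim r_t+\theta_j.\tag{7}$$

Divide these times into maximal stretches on which $\ell_t$ is constant. By Claim 1 there are at most $d$ stretches with $\ell_t<j$, and they come first. On such a stretch, apply (7) to the first and last steps and Claim 2 to the rest. This shows that $\max(r_t,\theta_j)$ grows by a factor of at most $Q$ during the stretch and the step that leaves it. Hence $r_t\le Q^d\theta_j$ up to and including the start of the stretch with $\ell_t=j$, or through time $T_{j+1}$ if there is no such stretch.

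For that last stretch we find an empty shell, a device also used by Chazelle and Wang (2016). Since $T_{j+1}>0$, inequality (5) at time $0$ shows that no member of $\mathcal H_{j+1}$ is within $\theta_{j+1}/(2\Lambda)$ of $g$. By (P2), fewer than $B=B_{j+1}$ members of $\mathcal H_j$ are within $Q^{d+B}\theta_j=s_{j+1}/Q$ of $g$. So for some $R\in\{Q^d\theta_j,\dots,Q^{d+B-1}\theta_j\}$, no member of $\mathcal H_j$ has its distance from $g$ in $(R,QR]$.

By (6), there is a constant $C_1\ge1$ such that $r_{t+1}\le C_1R$ whenever all selected grammars are within $R$ of $g$. Conversely, if $r_t\le C_1R$, then (7) puts all selected grammars within $QR$ of $g$. They belong to $\mathcal H_j$, so they are within $R$. Therefore $r_t\le C_1R\le s_{j+1}/Q$ through time $T_{j+1}$.

This proves Claim 3. The case $j=d$ gives $r_t\le\varepsilon$ for all $t$. ∎

### 4.3 Why Thresholds Cannot Be Preserved

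We adapt the Ramsey reduction of Alon et al. (2019). On a suitable threshold pattern, any learner responds only to the order of the meanings it hears. Such a learner can preserve how often a form is used, but cannot keep track of where the threshold lies.

*Proof of Theorem 2(b).* Let $a(S,x)$ be the expected form assigned to $x$ after sample $S$. We may average it over the orderings of $S$.

By (F2) and Ramsey's theorem, for each even $s$ there is a threshold pattern of length $s$ with the following property. Suppose $S$ has $n<s$ distinct meanings from the pattern, and $x$ is another meaning from it. Then $a(S,x)$ is determined to within $1/s$ by the word $w$ of forms in $S$, read in increasing order, and by the number $i$ of sampled meanings below $x$. Along a subsequence of values of $s$, all these numbers converge to limits $a_n(w,i)$.

The limits define an update rule on the meaning space $[0,1]$. Write it as $F_\Phi$ for a usage with cumulative distribution function $\Phi$, and as $F$ for uniform usage. Since only order matters,
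$$F_\Phi(u\circ\Phi)=F(u)\circ\Phi,\qquad|F(u)(x)-F(u)(x')|\le2\bar n|x-x'|.\tag{8}$$
The inequality holds because the two values can differ only when a sampled meaning falls between $x$ and $x'$.

Let $g$ be the threshold at $1/2$. Every $(\Lambda,\delta)$-history of the limit rule, around uniform usage and starting from $g$, stays within $\varepsilon$ of $g$. To see this, identify the $s$ meanings of the pattern with $s$ equal intervals, and average each usage density and each $\xi_t$ over those intervals. This gives a history of the original learner.

These histories converge in $L^1$ at each fixed time, by induction on $t$. As $s\to\infty$, the event that $N\ge s$, or that two of the sampled and test meanings share an interval, has probability tending to zero. The forms heard can be coupled to agree with probability tending to one. The bound $\varepsilon$ therefore passes to the limit.

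We now compare two histories. The first has uniform usage and $\xi_t=0$, so $\eta_{t+1}=F((1-\delta)\eta_t)$.

For the second, let $\Psi$ be the distribution function with density $2-1/\Lambda$ on $[0,\frac12]$ and $1/\Lambda$ on $[\frac12,1]$. Take an integer $T\ge2\bar n/\delta$, and let $\Phi_t=(1-t/T)\,\mathrm{id}+(t/T)\Psi$. Use these usages, with $\xi_0=0$ and
$$\xi_t=\frac{1-\delta}{\delta}\,(\eta_t\circ\Phi_t-\eta_t\circ\Phi_{t-1})\qquad(1\le t\le T).$$
By (8), $|\xi_t|\le1$. By (8) and induction, the second history has profile $\eta_{t+1}\circ\Phi_t$ at time $t+1$.

Both $\eta_{T+1}$ and $\eta_{T+1}\circ\Psi$ are thus within $\varepsilon$ of $g$. Changing variables in the second bound puts $\eta_{T+1}$ within $\Lambda\varepsilon$ of the threshold at $\Psi(\frac12)=1-\frac1{2\Lambda}$. Hence $\frac12-\frac1{2\Lambda}\le(1+\Lambda)\varepsilon$. ∎

## 5 Contact without Drift

Contact alone gives neither of the two preceding criteria.

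**Theorem 3** *(a) The theory of thresholds on $\mathbb N$ has infinite Littlestone dimension. Yet for every $\varepsilon>0$, some proper learner with fixed maturation time $\varepsilon$-preserves it under $(1,\delta)$ for some $\delta>0$.*

*(b) There is a theory of VC dimension at most $5$ that no learner $\varepsilon$-preserves under $(1,\delta)$, for any $\delta>0$ and any $\varepsilon<1/2$.*

*Remark.* Part (b) explains the need for exact sampling in Section 3. No mechanism that tolerates small perturbations of the input can prove Theorem 1.

### 5.1 Thresholds under Constant Usage

*Proof of Theorem 3(a).* Let $m(h)=D(h=-1)$, so that the distance between two thresholds is the difference of their masses. Let $\hat m$ be the empirical mass and $\hat y$ the observed frequency of the form $-1$. Put $\kappa=\varepsilon/20$ and $\delta=\kappa/100$. Choose the maturation time so that, with probability at least $1-\delta$, all these estimates are within $\delta$ of their means.

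The child finds a threshold $f$ with $\hat m(f)$ nearest to $\hat y$, and a multiple $z$ of $10\kappa$ nearest to $\hat m(f)$. Among thresholds whose empirical mass lies between $\hat m(f)$ and $z$, inclusive, it adopts one whose empirical mass is nearest to $z$.

Let $z_0$ be the least multiple of $10\kappa$ with $z_0\ge m(g)$. Set $b=z_0+3\kappa$ if some threshold $h_1$ has mass in $(z_0+\kappa,z_0+2\kappa]$, and $b=z_0+\kappa$ otherwise. We show by induction that all but a fraction $\delta$ of speakers have mass at most $b$.

On an accurate sample, averaging gives a threshold $h$ with $m(h)\le b$ and $\hat m(h)\ge\hat y-4\delta$. Hence $\hat m(f)\le\hat m(h)+8\delta\le b+9\delta$, and so $z\le z_0$. If $h_1$ exists, the adopted threshold has empirical mass at most $\hat m(h_1)$, and thus true mass at most $b$. Otherwise its mass is at most $b+10\delta$, and the gap above $b$ forces it to be at most $b$.

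A symmetric argument gives a lower barrier. Therefore $\operatorname{dist}(\eta_t,g)\le13\kappa+2\delta\le\varepsilon$. ∎

### 5.2 A Theory without Landmarks

The learner above uses quantiles as landmarks. We now construct circles of grammars on which no learner can find a landmark.

For each odd prime $p$ and each $s\ge2$, take a finite $\Delta$-regular graph with vertex set $V$, girth greater than $2s$, and $\Delta\ge2s$. Label its oriented edges by $c(v,v')=-c(v',v)\in\mathbb Z_p$. The *lifted walk* on $V\times\mathbb Z_p$ moves from $(v,z)$ to $(v',z+c(v,v'))$, where $v'$ is a random neighbor of $v$. We require its transition operator to have norm at most $1/s$ on functions that sum to zero on every fibre $\{v\}\times\mathbb Z_p$.

Such labelled graphs exist. By Erdős and Sachs (1963), for fixed girth one can take $|V|$ polynomial in $\Delta$. Choose the labels independently and uniformly. For each nontrivial character of $\mathbb Z_p$, the twisted adjacency matrix is a sum of independent, centered Hermitian matrices whose squares sum to $\Delta I$. By the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3), its norm exceeds $\Delta/s$ with probability at most $2|V|e^{-\Delta/(8s^2)}$. A union bound over characters succeeds for large $\Delta$.

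Let $X$ be the disjoint union of the sets $V\times\mathbb Z_p$, one for each pair $(p,s)$. A *lifted path* is a lifted walk $(v_i,z_i)_{i=1}^s$ with distinct $v_i$. Its grammar gives the form $+1$ to $(v_i,z)$ when $z-z_i\in\{0,\dots,(p-1)/2\}$, and $-1$ to every other meaning. Let $\mathcal G^*$ consist of these grammars.

This theory has VC dimension at most $5$. A shattered set lies over a single path. By the girth condition, any other path meets that one in a subpath, on which the two lifts differ by a constant. In the coordinates $(i,z-z_i)$, each grammar therefore cuts out an interval times an arc. Remove from the shattered set a point with least $i$ and another with greatest $i$. The remaining points are shattered by arcs, so there are at most three of them.

The next lemma says that sample averages cannot distinguish the rotations of a suitable lifted path. Its proof uses a quantitative form of the classical double-limit property of inner products.

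**Lemma 4** *Given $p$, $k$ and $\zeta>0$, there is an $s$ with the following property. For every map $\Theta$ from $(V\times\mathbb Z_p)^k$ to a Euclidean unit ball, there are a lifted path and a nonempty $J\subseteq\{1,\dots,s\}$ such that the $p$ vectors*
$$\bar\Theta(b)=\operatorname*{avg}_{I\in J^k}\Theta\big((v_i,z_i+b)_{i\in I}\big),\qquad b\in\mathbb Z_p,$$
*are all within $\zeta$ of their mean.*

*Proof.* Run the stationary lifted walk. For a tuple $I$ of times, let $Y_I$ be the value of $\Theta$ at those times, minus its average over the $p$ simultaneous rotations. In the Hilbert space of square-integrable random vectors, $\|Y_I\|\le2$.

Suppose all times of $I$ precede all times of $I'$. The conditional mean of $Y_{I'}$, given the position at its earliest time, sums to zero on each fibre. The Markov property then gives $|\langle Y_I,Y_{I'}\rangle|\le4/s$.

Fix a large $r$. If $s$ is large in terms of $k$ and $r$, Ramsey's theorem gives a set $J$ of size $2k+r$ with this property: whenever $I$ and $I'$ have $2k$ distinct entries in $J$, their order type determines $\langle Y_I,Y_{I'}\rangle$ to within $1/r$.

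Consider two order types that differ by exchanging adjacent entries, one from $I$ and one from $I'$. Fix the other entries so as to leave $r$ consecutive elements of $J$ free for these two. We obtain vectors $y_a,y'_b$ for $1\le a,b\le r$, whose inner products are within $1/r$ of one number $A$ when $a<b$ and of another number $B$ when $a>b$. Hilbert's inequality gives
$$\Big|\sum_{a\ne b}\frac{\langle y_a,y'_b\rangle}{b-a}\Big|\le4\pi r,\qquad\text{while}\qquad\sum_{a<b}\frac1{b-a}\ge r(\ln r-1).$$
So $|A-B|=O(1/\log r)$.

At most $k^2$ such exchanges put $I$ entirely before $I'$. Pairs of tuples with a repeated entry form a fraction $O(k^2/r)$ of all pairs. Hence $\|\operatorname{avg}_{I\in J^k}Y_I\|^2=O(k^2/\log r+1/s)$.

The law of the walk is invariant under rotation. So $p$ times this quantity is the expected sum of squared deviations of the $\bar\Theta(b)$ from their mean. The walk is a lifted path unless it backtracks, which has probability at most $s/\Delta\le1/2$. Taking $r$ and $s$ large proves the lemma. ∎

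*Proof of Theorem 3(b).* Suppose a learner $\varepsilon$-preserves $\mathcal G^*$ under $(1,\delta)$, and fix $0<\zeta\le\delta/(9\bar n)$. Norms are those of $L^2(D)$. To *truncate* the learner at $n$ means to make children with $N>n$ adopt a constant grammar. As $n\to\infty$, this changes $F_D$ by a uniformly vanishing amount.

First, if $p$ is large enough, then for every $D$ any $p$ values of $F_D$ include two within $\zeta$ of each other. Indeed, after truncation at $n$, the law of the sample has density at most $2^n$ relative to the law with uniformly random forms. The profile $F_D(\eta)$ is the image of this density under an integral operator with kernel bounded by $1$. That operator has Hilbert–Schmidt norm at most $1$, so its $j$th singular value is at most $j^{-1/2}$. The covering numbers of the image are therefore bounded independently of $D$. Fix such a prime $p$.

Given a lifted path and a set $J$, let $D$ be uniform on $\{v_i:i\in J\}\times\mathbb Z_p$. Let $g_b$ be the grammar of the path rotated by $b$, and let $\eta_t^b$ be its history with $\xi_t=0$. We claim that the path and $J$ can be chosen so that
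$$\|\eta^b_t-\eta^{b+a}_t\|^2\ \text{ varies with }b\text{ by at most }\zeta^2\qquad(1\le t\le p,\ a\in\mathbb Z_p).\tag{9}$$

By (1), it suffices to prove this with arbitrary accuracy for a truncated learner. For such a learner, $\eta_t^b(v_i,z)$ is an average, over tuples $I$ from $J$ of bounded length, of a $[-1,1]$-valued function of $z$, $(v_i,z_i+b)$ and $(v_l,z_l+b)_{l\in I}$. This function does not otherwise depend on the path, on $J$ or on $b$.

The representation is clear for $t=0$. It persists because the probability of the forms in a sample is $\prod_l\frac12\big(1+y_l(1-\delta)\eta^b_t(x_l)\big)$, and we may substitute an independent tuple into each factor. Each squared norm in (9) is then an average of the kind in Lemma 4, with $k$ depending only on $p$ and the truncation. Applying the lemma to the rescaled vector of all $p^2$ quantities proves (9).

By the choice of $p$ and by (9), for each $1\le t<p$ there is an $a_t\ne0$ such that $\|\eta_t^b-\eta_t^{b+a_t}\|\le2\zeta$ for every $b$.

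We now steer a history $\eta_t$ that starts at $g_0$, with $\xi_0=0$. Suppose $\|\eta_t-\eta_t^b\|\le\zeta$, and choose $b'\in\{b,b+a_t\}$. The difference $e=\eta_t^{b'}-\eta_t$ has norm at most $3\zeta$. Put $\xi_t=(1-\delta)e/\delta$ where $|e|\le\delta$, and $\xi_t=0$ elsewhere. The profile heard is then within $9\zeta^2/\delta$ of $(1-\delta)\eta_t^{b'}$ in $L^1$. By (1),
$$\|\eta_{t+1}-\eta_{t+1}^{b'}\|\le9\bar n\zeta^2/\delta\le\zeta .$$

Since $p$ is prime, the subset sums of $a_1,\dots,a_{p-1}$ cover $\mathbb Z_p$: each new nonzero element enlarges the set of sums until it is full. We can therefore arrive at $b=(p-1)/2$ at time $p$. Then
$$1-1/p=\operatorname{dist}(g_0,g_b)\le\varepsilon+\zeta+\varepsilon.$$
Letting $\zeta\to0$ and $p\to\infty$ gives $\varepsilon\ge1/2$. ∎

## 6 The Case of Ranked and Weighted Constraints

Optimality Theory ranks its constraints, while Harmonic Grammar weights them. The VC dimension does not distinguish the two (Bane, Riggle and Sonderegger, 2010), but Theorem 2 does.

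Take $k\ge2$ constraints and two competing forms. Represent a meaning by $x\in\mathbb Z^k$, where $x_i$ is the number of violations of constraint $i$ by form $-1$ minus the number by form $+1$. A ranked grammar returns the sign of the highest-ranked nonzero coordinate. A weighted grammar returns the sign of $\langle w,x\rangle$, for positive real weights $w$. Ties go to $+1$.

**Corollary 1** *With violation differences ranging over all of $\mathbb Z^k$, both theories can be preserved to any accuracy in isolation, with a maturation time of finite mean. Ranked grammars can also be preserved to any accuracy under bounded drift and sufficiently small contact. For weighted grammars, under any $\Lambda>1$ and $\delta>0$, every learner is subject to the lower bound of Theorem 2(b).*

*Proof.* There are at most $k!$ ranked grammars, so both of their dimensions are finite. Weighted grammars are homogeneous halfspaces and have VC dimension at most $k$. The meanings $(j,-1,0,\dots,0)$ and the weights $(1,i+\frac12,1,\dots,1)$ form threshold patterns of every length. Apply (F2) and Theorems 1 and 2. ∎

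*Remark.* The negative statement concerns worst-case usage and needs unbounded violation counts. It does not say that any attested weighted grammar is unstable.

## 7 Conclusions

For the preservation of a language, the evolutionary criterion can be stated without reference to any particular algorithm. In an isolated community with constant usage it coincides with learnability, provided maturation times may vary. Finite learning data therefore do not by themselves force a language to drift away. Under drift and contact together the criterion is strictly stronger, and coincides with finite Littlestone dimension.

These conclusions rest on several idealizations. The population is infinite and well mixed, generations do not overlap, and each meaning has two forms. The negative results choose usage and contact adversarially. The positive results have very large constants, and the learners are not offered as models of children.

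Three questions remain open. We do not know whether Theorem 1 holds with a fixed maturation time, as in the original model of Niyogi and Berwick. We do not know whether Theorem 2(b) holds with drift alone. And Theorem 3 places resistance to contact strictly between the two dimensions without characterizing it.
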